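# Bayesian Control of Smoothly Parameterized Systems: A Counterexample for Lazy Posterior Sampling and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $\widetilde O(\sqrt T)+\Sigma_T$ regret bound stated by Abbasi-Yadkori and Szepesvári for lazy posterior sampling, where $\Sigma_T$ is the total planning error. The statement cannot be proved as written: on a three-state system satisfying all of its assumptions, the algorithm has linear regret. We prove the same bound, under the same assumptions, when the algorithm also resamples at times $1,4,9,\dots$. The proof consists of a telescoping sum and one matrix inequality, and it uses no stopping times. Finally, we show that, up to logarithmic factors, no resampling rule achieves this guarantee with fewer samples.

## 1 Introduction

This paper concerns the control of a system whose dynamics depend on a parameter drawn from a known prior. The Bayes-optimal controller is rarely computable. A popular substitute is posterior sampling (Thompson, 1933; Strens, 2000), which draws a parameter from the posterior and acts for a while as if the draw were correct. Osband et al. (2013) bounded its regret in finite episodic problems, using the fact that the draw and the true parameter have the same distribution.

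Without episodes, one must decide when to draw again. The Lazy PSRL algorithm of Abbasi-Yadkori and Szepesvári (2014) does so whenever the determinant of an information matrix has doubled. Their main result (Theorem 2 there) asserts that its regret is $\widetilde O(\sqrt T)+\Sigma_T$ on smoothly parameterized systems, where $\widetilde O$ suppresses logarithmic factors. Osband and Van Roy (2016) found an error in the proof. How long a draw is kept depends on the draw, so the parameter in use at a given time need not be distributed like the true one. They refuted this step and proposed treating the theorem as a conjecture.

Later work changed both the algorithm and the setting. Ouyang et al. (2017) limit the growth of phase lengths and obtain $\widetilde O(\sqrt T)$ regret in finite Markov decision processes (MDPs). Also for finite MDPs, Xu et al. (2022) resample at random times, and Tang et al. (2023) use deterministic phases of linearly growing length. Abeille and Lazaric (2017) add a cap on the phase length to the determinant test in frequentist linear quadratic control, and explain why rare sampling obstructs their analysis. Theocharous et al. (2018) treat scalar parameters with a deterministic doubling schedule. They assume that the posterior variance decays inversely with elapsed time, which is a strong requirement when some actions are uninformative.

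Our first finding is that **the original theorem is false** (Proposition 2). We know of no earlier counterexample to the statement itself. What we prove instead is a corrected theorem (Theorem 1). It keeps the original assumptions, the general state and action spaces, the inexact planner and the bound, and it adds one clause to the resampling test.

The closest earlier result to Theorem 1 is that of Tang et al. (2023), whose type of schedule we use. Paying the worst-case price on the few blocks in which information grows quickly is also a known device. A term of this kind appears in their bound, and Wang et al. (2021) use the device, with determinants, for batched optimistic algorithms.

The simplification here is to measure each deterministic block against the parameter drawn at its start, *even if the algorithm discards that parameter midway*. The random phases then never enter the analysis. Unlike Ouyang et al. (2017), we need neither a posterior sampling lemma at stopping times nor a count of phases. The elliptical potential and determinant ratio lemmas of the original argument are replaced by one use of $1+\operatorname{tr}A\le\det(\mathrm{Id}+A)$.

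## 2 Problem Setting

The model and Assumptions A1–A4 are those of Abbasi-Yadkori and Szepesvári (2014). A matrix $\Theta_*\in\mathbb R^{m\times n}$ is drawn from a prior $P_0$ with support $\mathcal S$. At time $t$ the controller sees a state $x_t\in\mathcal X\subset\mathbb R^n$, picks an action $a_t\in\mathcal A$ and pays $\ell(x_t,a_t)$. The initial state has a fixed distribution, and all maps are measurable. For $M\succeq0$ we write $\|\Theta\|_M^2=\|\Theta^\top M\Theta\|_2$, where $\|\cdot\|_2$ is the spectral norm.

**Assumption A1 (Smoothly Parameterized Dynamics).** We have $x_{t+1}=f(x_t,a_t,\Theta_*,z_{t+1})$, with $z_{t+1}$ uniform on $[0,1]$ and independent of $\Theta_*$ and the past. There are known $m\times m$ matrices $M(x,a)\succeq0$ such that, for uniform $z$ and all $\Theta,\Theta'\in\mathcal S$,
$$\mathbb E\|f(x,a,\Theta,z)-f(x,a,\Theta',z)\|\le\|\Theta-\Theta'\|_{M(x,a)}.$$

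Write $p_\Theta g(x,a)=\int_0^1 g(f(x,a,\Theta,z))\,dz$. By A1, every $B$-Lipschitz function $g$ satisfies
$$|p_\Theta g(x,a)-p_{\Theta'}g(x,a)|\le B\|\Theta-\Theta'\|_{M(x,a)}.\tag{1}$$

A Bayes-optimal policy $\pi^*$ minimizes $\mathbb E[\limsup_T\frac1T\sum_{t\le T}\ell(x_t,a_t)]$. If $(x_t^*,a_t^*)$ is its trajectory, the regret of a controller is
$$R_T=\mathbb E\sum_{t=1}^T\ell(x_t,a_t)-\mathbb E\sum_{t=1}^T\ell(x_t^*,a_t^*).$$

## 3 The Clocked Lazy PSRL Algorithm

Let $P_t$ be the posterior of $\Theta_*$ given $\mathcal F_t=\sigma(x_1,a_1,\dots,a_{t-1},x_t)$. Fix a matrix $V\succ0$, and put $M_t=M(x_t,a_t)$ and $V_t=V+\sum_{s<t}M_s$.

> **Inputs:** $P_0$ and $V$. Set $V_{\rm last}\leftarrow V$.
>
> **For** $t=1,2,\dots$:
> 1. If **$t$ is a perfect square** or $\det V_t>2\det V_{\rm last}$, draw $\widetilde\Theta_t\sim P_t$ with fresh randomness and set $V_{\rm last}\leftarrow V_t$. Otherwise set $\widetilde\Theta_t\leftarrow\widetilde\Theta_{t-1}$.
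> 2. Take an action $a_t$ that is near-optimal at $x_t$ for the parameter $\widetilde\Theta_t$.
> 3. Observe $x_{t+1}$, and compute $P_{t+1}$ and $V_{t+1}$.

*Figure 1: Clocked Lazy PSRL.*

Replacing the bold clause by "$t=1$" gives the original Lazy PSRL. The original pseudocode does not specify the first parameter, so we follow its accompanying description, in which every phase begins with a draw. Proposition 3 covers all other initializations.

## 4 Results for Bounded State Spaces

Let $X$ bound the diameter of $\mathcal X$. Three more assumptions are needed. As in the original statement, the first refers to the trajectory of the algorithm being analyzed.

**Assumption A2 (Concentrating Posterior).** There is a constant $C$ such that, for every $t$, some $\mathcal F_t$-measurable $\widehat\Theta_t$ satisfies $\mathbb E\|\Theta-\widehat\Theta_t\|_{V_t}^2\le C$, both for $\Theta=\Theta_*$ and for a draw $\Theta\sim P_t$.

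**Assumption A3 (Existence of Regular ACOE Solutions).** There are constants $H$ and $B$ such that each $\Theta\in\mathcal S$ has a scalar $J(\Theta)$ and a $B$-Lipschitz function $h_\Theta:\mathcal X\to[0,H]$ solving the average cost optimality equation
$$J(\Theta)+h_\Theta(x)=\min_{a\in\mathcal A}\{\ell(x,a)+p_\Theta h_\Theta(x,a)\},\qquad x\in\mathcal X.\tag{2}$$

Subtracting its infimum from $h_\Theta$ shows that one may take $H\le BX$.

**Assumption A4 (Boundedness).** For all $x$ and $a$, $\operatorname{tr}M(x,a)\le\Phi^2$.

The action $a_t$ is *$\sigma_t$-suboptimal* if it attains the minimum in (2) for $\widetilde\Theta_t$ to within $\sigma_t\ge0$:
$$\ell(x_t,a_t)+p_{\widetilde\Theta_t}h_{\widetilde\Theta_t}(x_t,a_t)\le J(\widetilde\Theta_t)+h_{\widetilde\Theta_t}(x_t)+\sigma_t.\tag{3}$$

Define
$$\Sigma_T=\sum_{t=1}^T\mathbb E\sigma_t,\qquad \bar R_T=\mathbb E\sum_{t=1}^T\big(\ell(x_t,a_t)-J(\Theta_*)\big),\qquad \Gamma_T=m\log_2\Big(1+\frac{T\Phi^2}{m\lambda_{\min}(V)}\Big).$$
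The original theorem is stated for $R_T$, while its proof works with $\bar R_T$. We bound both.

**Theorem 1.** *Suppose that A1–A4 hold and that Clocked Lazy PSRL takes $\sigma_t$-suboptimal actions. Then for every $T\ge1$,*
$$\bar R_T\le 2B\sqrt{C\,T\,\Gamma_T}+H(1+6\Gamma_T)\sqrt T+\Sigma_T,\qquad R_T\le\bar R_T+H.$$
*In particular, $R_T\le\widetilde O(\sqrt T)+\Sigma_T$, with a hidden constant depending only on $V,C,B,X$ and $\Phi$.*

The proof is in Appendix B. The algorithm makes at most $\sqrt T+\Gamma_T$ draws by time $T$. Indeed, $\log_2\det V_t$ must rise by more than one before each draw at a non-square time, and its total rise is at most $\Gamma_T$ by (5) below.

The proof gives two extensions. It applies unchanged if the determinant test is deleted, in which case the controller need not know $M$. Also, A4 is used only to bound the expectation of the left side of (5). By Jensen's inequality it can therefore be relaxed to $\mathbb E\operatorname{tr}M_t\le\Phi^2$ for all $t$.

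## 5 Counterexamples

This section shows why the algorithm had to be changed. Planning is exact throughout, so $\Sigma_T=0$. The proofs are in Appendix B.

### 5.1 A System with an Uninformative Action

Let $\mathcal X=\{-1,0,1\}$, $\mathcal A=\{0,1\}$ and $\mathcal S=\{-1,1\}$, with $P_0(\{-1\})=q\in(0,1)$. Set
$$x_1=0,\qquad x_{t+1}=a_t\Theta_*,\qquad\ell(x,a)=x,\qquad M(x,a)=a,\qquad V=1.$$
Action 1 reveals the parameter. A draw of $+1$ recommends action 0, which leaves $V_t$ unchanged, so Lazy PSRL never draws again.

**Proposition 2.** *For every $q$ and every policy, this system satisfies A1–A4 with $C=B=\Phi=1$ and $H=X=2$.*

*(a) For $q=1/2$, Lazy PSRL has $\bar R_T\ge T/4$. Moreover, $\liminf_T R_T/T\ge1/4$ against every Bayes-optimal policy.*

*(b) Consider any algorithm that draws from the posterior at time 1 and at adaptively chosen later times, makes at most $K$ draws by time $T$, and always acts optimally for its latest draw. For $q=1/(2K)$ it has $\bar R_T\ge T/(4K)$, and $R_T\ge T/(4K)-1$ against a Bayes-optimal policy.*

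Part (a) disproves Theorem 2 of Abbasi-Yadkori and Szepesvári (2014). The constants in part (b) do not depend on $q$. A guarantee of the form in Theorem 1 therefore requires a budget of $\widetilde\Omega(\sqrt T)$ draws, which Clocked Lazy PSRL matches.

### 5.2 A Bernoulli Bandit with a Uniform Prior

The failure does not depend on $M$ vanishing, on a discrete prior, or on the initialization. Let $\mathcal X=\{0,1\}$ and $\mathcal A=\{1,2\}$, and let $\Theta_*=(\theta_1,\theta_2)^\top$ be uniform on $[0,1]^2$. Fix $\varepsilon\in(0,1/3)$, let $e_1,e_2$ be the unit vectors, and set $x_1=0$ and
$$x_{t+1}=\mathbf 1\{z_{t+1}\le\theta_{a_t}\},\qquad\ell(x,a)=x+(1-\varepsilon)\mathbf 1\{a=1\},\qquad M(x,a)=e_ae_a^\top,\qquad V=\mathrm{Id}.$$

**Proposition 3.** *For every policy, this system satisfies A1–A4 with $C=B=H=X=\Phi=1$. However Lazy PSRL selects its first parameter, for $T\ge3$ it has*
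$$\bar R_T\ge\frac{\varepsilon^3}{6}(1-3\varepsilon)^{1+\log_2T}(T-2)-1.$$

The right side has order $T^{1+\log_2(1-3\varepsilon)}$, and this exponent tends to 1 as $\varepsilon\to0$.

## Appendix A: A Matrix Lemma

**Lemma 4.** *Let $W\succ0$, and let $(M_t)_{t\in I}$ be finitely many positive semidefinite matrices with $\det(W+\sum_tM_t)=2^\gamma\det W$, where $0\le\gamma\le1$. Then every $\Delta\in\mathbb R^{m\times n}$ satisfies $\sum_{t}\|\Delta\|_{M_t}^2\le\gamma\|\Delta\|_W^2$.*

*Proof.* Put $A_t=W^{-1/2}M_tW^{-1/2}\succeq0$. Since $A_t\preceq(\operatorname{tr}A_t)\,\mathrm{Id}$, we have $M_t\preceq(\operatorname{tr}A_t)W$, and so $\|\Delta\|^2_{M_t}\le(\operatorname{tr}A_t)\|\Delta\|_W^2$. It remains to note that
$$1+\sum_t\operatorname{tr}A_t\le\det\Big(\mathrm{Id}+\sum_tA_t\Big)=2^\gamma\le1+\gamma.$$
The first inequality is $1+\sum_i\lambda_i\le\prod_i(1+\lambda_i)$ for nonnegative eigenvalues. The last is convexity of $2^\gamma$ on $[0,1]$. ∎

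## Appendix B: Proofs

### Proof of Theorem 1

The right sides of (2) for two parameters differ by at most $H$. Hence, for all $x$ and all $\Theta,\Theta'\in\mathcal S$,
$$J(\Theta')+h_{\Theta'}(x)\le J(\Theta)+h_\Theta(x)+H.\tag{4}$$
In particular $J$ is bounded. We may assume $\Sigma_T<\infty$, and then (2) and (3) show that the algorithm's losses are integrable.

Cut $\{1,\dots,T\}$ into blocks that begin at the perfect squares. There are at most $\sqrt T$ blocks, each of length at most $3\sqrt T$. For a block $I=\{s,\dots,u-1\}$, let $\gamma_I=\log_2(\det V_u/\det V_s)\ge0$. By the AM–GM inequality for eigenvalues and A4,
$$\sum_I\gamma_I=\log_2\det(V^{-1}V_{T+1})\le m\log_2\frac{\operatorname{tr}(V^{-1}V_{T+1})}{m}\le\Gamma_T.\tag{5}$$

**Bounding one block.** Fix $I$, and put $\Theta=\widetilde\Theta_s$, $h=h_\Theta$ and $Z_I=\|\Theta-\Theta_*\|_{V_s}$. Since $\Theta$ is drawn from the posterior at the deterministic time $s$, we have $\mathbb EJ(\Theta)=\mathbb EJ(\Theta_*)$. By A2 and the triangle inequality, $\mathbb EZ_I^2\le4C$. For $t\in I$ define
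$$\delta_t=\ell(x_t,a_t)-\sigma_t+p_{\Theta_*}h(x_t,a_t)-h(x_t)-J(\Theta).$$
The noise $z_{t+1}$ is independent of $(\Theta_*,\Theta,x_t,a_t)$, so $\mathbb E\,p_{\Theta_*}h(x_t,a_t)=\mathbb Eh(x_{t+1})$. The terms involving $h$ therefore telescope:
$$\mathbb E\sum_{t\in I}\big(\ell(x_t,a_t)-\sigma_t-J(\Theta_*)\big)=\mathbb E[h(x_s)-h(x_u)]+\mathbb E\sum_{t\in I}\delta_t\le H+\mathbb E\sum_{t\in I}\delta_t.\tag{6}$$

We claim that on every sample path
$$\sum_{t\in I}\delta_t\le 2H|I|\gamma_I+BZ_I\sqrt{|I|\gamma_I}.\tag{7}$$

- Suppose $\gamma_I>1$. By (3) and (4), $\ell(x_t,a_t)-\sigma_t\le J(\Theta)+h(x_t)+H$, whichever parameter is in use at time $t$. Since $p_{\Theta_*}h\le H$, we get $\delta_t\le2H\le2H\gamma_I$.
- Suppose $\gamma_I\le1$. Then $\det V_t\le\det V_u\le2\det V_s$ for $t\in I$, so the algorithm keeps $\Theta$ throughout the block. By (3) and (1),
$$\delta_t\le p_{\Theta_*}h(x_t,a_t)-p_\Theta h(x_t,a_t)\le B\|\Theta-\Theta_*\|_{M_t}.$$
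Cauchy–Schwarz and Lemma 4 with $W=V_s$ give $\sum_{t\in I}\delta_t\le BZ_I\sqrt{|I|\gamma_I}$.

**Summing the blocks.** Insert (7) into (6), sum over $I$, and apply Cauchy–Schwarz and (5):
$$\begin{aligned}\bar R_T-\Sigma_T&\le H\sqrt T+6H\sqrt T\;\mathbb E\sum_I\gamma_I+B\Big(\sum_I|I|\,\mathbb EZ_I^2\Big)^{1/2}\Big(\mathbb E\sum_I\gamma_I\Big)^{1/2}\\&\le H(1+6\Gamma_T)\sqrt T+2B\sqrt{CT\Gamma_T}.\end{aligned}$$

Finally, (2) gives $\ell(x,a)\ge J(\Theta_*)+h_{\Theta_*}(x)-p_{\Theta_*}h_{\Theta_*}(x,a)$ for all $x$ and $a$. Telescoping along the trajectory of $\pi^*$ shows that its expected total loss is at least $T\,\mathbb EJ(\Theta_*)-H$. Thus $R_T\le\bar R_T+H$. ∎

### Proof of Proposition 2

**Checking the assumptions.** For $a\in\{0,1\}$ we have $|a\Theta-a\Theta'|=\|\Theta-\Theta'\|_{M(x,a)}$ and $M(x,a)\le1$, which give A1 and A4. Assumption A3 holds with $h_\Theta(x)=x+1$ and $J(\Theta)=\min(0,\Theta)$. The unique optimal action is 1 for $\Theta=-1$ and 0 for $\Theta=1$.

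For A2, take $\widehat\Theta_t=0$ if action 1 has not been used before time $t$. Then $V_t=1$ and both errors equal 1. Once action 1 has been used, $\Theta_*$ is known, and $\widehat\Theta_t=\Theta_*$ makes both errors 0. These bounds hold on every path, so A2 also holds if its expectation is read as a conditional one.

**Bounding the regret.** Let $E$ be the event that action 1 is not used by time $T$. Each loss up to time $T$ is at least $-1$, and it is nonnegative unless $\Theta_*=-1$ and $E$ fails. Since $\mathbb EJ(\Theta_*)=-q$,
$$\bar R_T\ge qT-T\,\mathbb P(\Theta_*=-1,E^c)=T\,\mathbb P(\Theta_*=-1,E).$$
Until action 1 is used, the posterior equals the prior. The draws made up to that moment can thus be taken from an i.i.d. sequence with law $P_0$, independent of $\Theta_*$.

In (a), suppose the first draw is $+1$. Then $a_t=0$ and $V_t=1$ for all $t$, and no further draw occurs. Hence $\bar R_T\ge Tq(1-q)=T/4$.

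In (b), $E$ holds whenever the first $K$ terms of the sequence equal $+1$. Hence
$$\bar R_T\ge Tq(1-q)^K\ge Tq(1-Kq)=\frac{T}{4K}.$$

**Comparing with a Bayes-optimal policy.** Consider the policy that uses action 1 at time 1 and then acts optimally for the revealed parameter. Its long-run average loss is $\min(0,\Theta_*)$, which no policy can beat on any path. It is therefore Bayes-optimal, with value $-q$. Its expected total loss is at most $1-qT$, so against it $R_T\ge\bar R_T-1$.

For any other Bayes-optimal policy, the losses are bounded, so the reverse Fatou lemma gives $\limsup_T\frac1T\mathbb E\sum_{t\le T}\ell(x_t^*,a_t^*)\le-q$. Hence $R_T\ge\bar R_T-o(T)$, which completes (a). ∎

### Proof of Proposition 3

**Checking the assumptions.** Both sides of the inequality in A1 equal $|\theta_a-\theta_a'|$, and $\operatorname{tr}M=1$. Assumption A3 holds with $h_\Theta(x)=x$ and $J(\Theta)=\min(\theta_1+1-\varepsilon,\theta_2)$.

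Let $N_a$ count the uses of action $a$ before time $t$, so that $V_t=\operatorname{diag}(1+N_1,1+N_2)$. The posterior of $\theta_a$ is a beta distribution with variance at most $1/(4(N_a+3))$. With $\widehat\Theta_t$ the posterior mean, the expectations in A2 are at most $1/2$, even conditionally on $\mathcal F_t$.

**Bounding the regret.** Whatever the first parameter is, $\det V_1=1$, $\det V_2=2$ and $\det V_3\ge3$. The algorithm therefore draws at time 3, when $N_1\le2$. Number the draws starting from this one.

Call a draw *pessimistic* if its first coordinate exceeds $\varepsilon$. For such a draw, action 2 is the unique optimal action. While $N_1\le2$, the posterior density of $\theta_1$ is at most 3. So, given $\Theta_*$ and any past in which all numbered draws were pessimistic, the next draw is pessimistic with probability at least $1-3\varepsilon$.

While only action 2 is used, the next draw occurs once $1+N_2$ has more than doubled. Let $K=\lceil\log_2T\rceil$. If the first $K$ draws are pessimistic, then draw $K+1$ occurs at a time $t\ge1+N_2>2^K\ge T$. Therefore
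$$\mathbb P(a_3=\dots=a_T=2\mid\Theta_*)\ge(1-3\varepsilon)^{1+\log_2T}.\tag{8}$$

Put $g_t=\theta_{a_t}+(1-\varepsilon)\mathbf 1\{a_t=1\}-J(\Theta_*)\ge0$. Since $x_1=0$ and $\mathbb Ex_{t+1}=\mathbb E\theta_{a_t}$,
$$\bar R_T=\sum_{t=1}^T\mathbb Eg_t-\mathbb Ex_{T+1}\ge\sum_{t=3}^T\mathbb Eg_t-1.$$
When $a_t=2$, we have $g_t=(\varepsilon-\theta_1-(1-\theta_2))_+$. This function of $\Theta_*$ has prior mean $\int_0^\varepsilon(\varepsilon-v)v\,dv=\varepsilon^3/6$. Combining this with (8) proves the bound. ∎
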